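# Nonparametric estimation of the purity of a quantum state from noisy homodyne data without a phase reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the purity of a quantum state from noisy homodyne measurements whose phases are not recorded. The $n$ measurements are grouped in runs of lengths fixed in advance. Each run has its own independent uniform phase, and the detection efficiency $\eta\in(0,1)$ is known. The Wigner function lies in a class whose Fourier transforms decay like $e^{-\alpha\|w\|^r}$ in the $\mathbb L_2$ sense, with $0<r\le2$. Put $\gamma=(1-\eta)/(4\eta)$.

We determine the minimax quadratic risk over all estimators and all such choices of lengths. For $r<2$ we obtain the exact constant. For $r=2$ the order is $(\log^2n/n)^{2\alpha/(\alpha+\gamma)}$ if $\alpha<\gamma$ and $1/n$ if $\alpha>\gamma$; at $\alpha=\gamma$ our bounds differ by one logarithm. For $r=2$, the best order with runs of a common length is only $n^{-2\alpha/(2\alpha+\gamma)}$. Finally, a continuous function of the spectrum is identifiable from such data, on all states with finitely many photons, only if it is a function of the purity.

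**AMS subject classifications:** 62G05, 62G20, 81V80.

**Key Words:** Deconvolution, identifiability, minimax risk, multilevel estimator, quadratic functional, quantum homodyne tomography, unknown angles, Wigner function.

## 1 Introduction

The state of one mode of light is a density matrix $\rho$, that is, a positive operator of trace one. It can also be represented by its Wigner function $W_\rho$ on the plane. A homodyne detector draws noisy samples from a marginal of $W_\rho$. The direction of this marginal is the phase of a local oscillator relative to the signal, so the experimenter needs a phase reference in order to know it.

We are interested in the quadratic functional $d^2=\int W_\rho^2=\operatorname{Tr}\rho^2/(2\pi)$, which measures the purity of the state. Méziani (2006) [15] studied its estimation over classes $\mathcal A(\alpha,r,L)$ of infinitely differentiable Wigner functions, with a new uniform phase at each measurement. The estimator proposed there, formula (10) of the arXiv version, is a function of the outcomes alone: the phases do not enter it. This raises two questions. How accurately can the purity be estimated without the phases? Can other functions of the spectrum, such as the entropy, be estimated in this way?

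Some repetition of the phase is necessary. The expectation of the estimator in [15] involves the squared modulus of a phase average, whereas $d^2$ involves the phase average of a squared modulus. The two agree for rotation invariant states. We shall see that, with a new unrecorded phase at each measurement, no estimator is consistent on the whole class. We therefore let the unknown phase stay constant during runs of measurements. All our references to [15] are to its arXiv version.

The estimation of quadratic functionals goes back to Bickel and Ritov (1988) [3], and Butucea (2007) [4] treated it in the convolution model. In noisy homodyne tomography with recorded phases, the Wigner function was estimated by Butucea, Guţă and Artiles (2007) [5] and by Lounici, Meziani and Peyré (2018) [14]. Bellini *et al.* (2012) [2] computed the purity from measured marginals by a formula equivalent to (4) below. In finite dimension, purity estimation from single copies was recently studied by Lee and Wadhwa (2026) [12].

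Unrecorded settings have also been considered. Munroe *et al.* (1995) [16] recovered photon statistics from phase-averaged data. Classical tomography with unknown angles was studied by Basu and Bresler (2000) [1] and Panaretos (2009) [17]. The work closest to our second question is van Enk and Beenakker (2012) [7]. They showed that repeated measurements in unknown Haar-random bases determine every moment $\operatorname{Tr}\rho^q$, and hence the spectrum. We know of no earlier minimax result for the purity with unrecorded homodyne phases.

Our contributions are as follows. Throughout, $\eta$ is known and the run lengths are fixed in advance.

- **Best possible lengths.** For $r<2$, the rate stated in [15] is attainable without the phases, and the exact constant is $1/4$. For $r=2$, the parametric rate is attainable if and only if $\eta>1/(1+4\alpha)$. Strictly below this threshold the rate stated in [15] is not attainable: the exact order is obtained by replacing $n$ with $n/\log^2n$.
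- **Equal lengths.** We find the order of the minimax risk for $k$ runs of length $m$, uniformly in $k$ and $m$. For $r=2$, every such design loses a power of $n$.
- **Other functionals.** The functions of the purity are the only continuous spectral functionals that are identifiable on all states with finitely many photons. This contrasts with [7].

Several tools are borrowed. Our estimator combines the multilevel Monte Carlo method of Giles (2008) [9] with thresholding, which Cai and Low (2005) [6] used for quadratic functionals. Spreading a budget over dyadic lengths is known in property testing as Levin's work investment strategy. Related allocation problems for populations of coins appear in Lee and Valiant (2021) [11] and in [18]. The idea of perturbing a heavy-tailed mixture of thermal states comes from [5]. One of our two logarithms comes from a $\chi^2$ bound for mixtures, which Jamieson, Haas and Recht (2016) [10] applied to coins flipped equally often.

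Sections 2 and 3 describe the model, and Section 4 the estimators. The theorems are stated in Section 5 and illustrated in Section 6. Sections 7, 8 and 9 contain the proofs.

## 2 Preliminaries

### 2.1 Definitions

A *design* is a deterministic list $\mathbf m=(m_1,\dots,m_k)$ of positive integers, the lengths of the runs. Its minimax risk, and the minimax risk with a budget of $n$ measurements, are
$$
\mathcal R^*(\mathbf m)=\inf_{\hat d^2}\ \sup_{W_\rho\in\mathcal A(\alpha,r,L)}E_\rho|\hat d^2-d^2|^2,
\qquad
\mathcal R_n^*=\min_{\sum m_i\le n}\mathcal R^*(\mathbf m).
$$
The infimum is over all estimators based on the data of Section 3.1.

The positive constants $c,C$, and those implied by $\asymp$, depend only on $\alpha,r,L,\eta$. For a function $b$ of the phase we write $\langle b\rangle=\pi^{-1}\int_0^\pi b(\phi)\,d\phi$.

### 2.2 Quantum homodyne tomography

Let $Q,P$ be the quadratures, with $[Q,P]=i$. At phase $\phi$, an ideal detector measures $Q\cos\phi+P\sin\phi$. The outcome $X$ has density
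$$
p_\rho(x/\phi)=\sum_{j,l\ge0}\rho_{jl}\,h_j(x)h_l(x)e^{-i(j-l)\phi},\tag{1}
$$
where the $h_j$ are the normalized Hermite functions and $(\rho_{jl})$ is the matrix of $\rho$ in the photon number basis. A detector of efficiency $\eta$ returns $Y=\sqrt\eta X+\sqrt{(1-\eta)/2}\,\xi$, where $\xi$ is an independent standard Gaussian variable. See Leonhardt (1997) [13].

We call a state *finite* if only finitely many of the $\rho_{jl}$ are nonzero.

## 3 Statistical context

### 3.1 Problem formulation

Fix a known $\eta\in(0,1)$ and put $\gamma=(1-\eta)/(4\eta)$. The phases $\Phi_1,\dots,\Phi_k$ are independent, uniform on $[0,\pi]$, and **not observed**. After division by $\sqrt\eta$, the data are
$$
Z_{il}=X_{il}+\sqrt{2\gamma}\,\xi_{il},\qquad 1\le i\le k,\quad 1\le l\le m_i.\tag{2}
$$
Given the phases, all the $X_{il}$ and $\xi_{il}$ are independent, and $X_{il}$ has density $p_\rho(\cdot/\Phi_i)$. Nothing below changes if the phases are uniform on $[0,2\pi]$.

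Let $\widetilde W_\rho(w)=\operatorname{Tr}(\rho\,e^{i(w_1Q+w_2P)})$ be the Fourier transform of $W_\rho$. For $\alpha,L>0$ and $0<r\le2$, the class $\mathcal A(\alpha,r,L)$ of [5, 15] consists of the Wigner functions of states such that
$$
\|W_\rho\|_{\mathcal A}^2:=\frac1{(2\pi)^2}\int|\widetilde W_\rho(w)|^2e^{2\alpha\|w\|^r}dw\le L.
$$

### 3.2 Properties of Wigner functions

Write $e_\phi=(\cos\phi,\sin\phi)$. We have $|\widetilde W_\rho|\le1$ and
$$
E_\rho[e^{itZ}\mid\Phi=\phi]=\widetilde W_\rho(te_\phi)\,e^{-\gamma t^2}.\tag{3}
$$
Put $f(t)=\langle|\widetilde W_\rho(te_\phi)|^2\rangle$. The Plancherel formula in polar coordinates gives
$$
d^2=\frac1{2\pi}\int_0^\infty tf(t)\,dt,\qquad
\|W_\rho\|_{\mathcal A}^2=\frac1{2\pi}\int_0^\infty tf(t)e^{2\alpha t^r}dt.\tag{4}
$$
Two observations $Z_1,Z_2$ from the same run satisfy
$$
u(t):=E_\rho\cos t(Z_1-Z_2)=f(t)e^{-2\gamma t^2}.\tag{5}
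$$
Thus the law of a run of length two determines $d^2$.

## 4 Estimation procedure

### 4.1 The estimators

Given an unbiased estimator $\hat u(t)$ of $u(t)$ and a cut-off $T>0$, set
$$
\hat d^2=\frac1{2\pi}\int_0^Tte^{2\gamma t^2}\hat u(t)\,dt+\frac L2e^{-2\alpha T^r}.\tag{6}
$$
From the first $m\ge2$ observations of a run we compute
$$
\hat c_m(t)=\frac1m\sum_{l\le m}e^{itZ_l},\qquad
U_m(t)=\frac1{m(m-1)}\sum_{\substack{l,l'\le m\\ l\ne l'}}\cos t(Z_l-Z_{l'}).
$$

**Definition 1 (equal runs).** For $k$ runs of length $m\ge2$, let $\hat u(t)$ be the average of $U_m(t)$ over the runs.

Apart from the constant added in (6), this is the statistic of [15], computed within each run and then averaged.

**Definition 2 (dyadic runs).** For $n\ge8$, let $J$ be the largest integer with $4J2^J\le n$. For $1\le j\le J$, put $\omega_j=\min(j^2,J)$ and take
$$
k_j=\lfloor n/(4\omega_j2^j)\rfloor\quad\text{runs of length }2^j.
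$$
For $t\ge0$, let $\ell=\ell(t)=\min(J,\lceil1+9\gamma t^2\rceil)$. Define
$$
S_0=0,\qquad S_j=U_{2^j}\,\mathbb I\big(|\hat c_{2^j}|^2>32\,\ell\,2^{-j}\big)\quad(1\le j<\ell),\qquad S_\ell=U_{2^\ell},
$$
and set
$$
\hat u(t)=\sum_{j=1}^{\ell}\frac1{k_j}\sum_{\text{runs of length }2^j}(S_j-S_{j-1}).
$$

In each term, $S_j$ uses the whole run and $S_{j-1}$ uses its first half. The design needs at most $n$ measurements, since $\sum_j1/\omega_j\le1+\pi^2/6<4$. It depends on $n$ only.

### 4.2 Bias-variance decomposition

**Proposition 1.** *Let $W_\rho\in\mathcal A(\alpha,r,L)$ and $T>0$. With either definition,*
$$
|E_\rho\hat d^2-d^2|\le\frac L2e^{-2\alpha T^r}.\tag{7}
$$
*With Definition 1,*
$$
\operatorname{Var}(\hat d^2)\le\frac Ck\Big(1+\frac{e^{4\gamma T^2}}{m^2}\Big).\tag{8}
$$
*With Definition 2, and $\Lambda(t)=\min\{(1+t^2)^3,\log^2n\}$,*
$$
\operatorname{Var}(\hat d^2)\le\frac Cn\Big(1+\int_0^Tt\Lambda(t)e^{2\gamma t^2-2\alpha t^r}dt\Big)+C\,\frac{\log^2n}{n^2}\,e^{4\gamma T^2}.\tag{9}
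$$

This is proved in Section 8.

## 5 Main results

For $x>1$, define $T(x)>0$ and $\psi(x)$ by
$$
2\gamma T(x)^2+2\alpha T(x)^r=\log x,\qquad \psi(x)=Le^{-2\alpha T(x)^r}=\frac Lx\,e^{2\gamma T(x)^2}.\tag{10}
$$
If $r=2$, then $\psi(x)=Lx^{-\alpha/(\alpha+\gamma)}$. If $r<2$, differentiation gives $|d\log\psi/d\log x|\le CT(x)^{r-2}$. Hence, for $r<2$ and $x\to\infty$,
$$
\psi(x')\sim\psi(x)\quad\text{whenever}\quad\log(x'/x)=O\big((\log\log x)^2\big).\tag{11}
$$
In particular, the nonparametric rates stated as upper bounds in [15] are of order $\psi(n)^2$.

**Theorem 1.** *Consider the model (2), with $0<\eta<1$ and $\alpha,L>0$. As $n\to\infty$:*

1. *if $0<r<2$, then $\mathcal R_n^*=\big(\frac14+o(1)\big)\psi(n)^2$;*
2. *if $r=2$ and $\alpha<\gamma$, then $\mathcal R_n^*\asymp(\log^2n/n)^{2\alpha/(\alpha+\gamma)}$;*
3. *if $r=2$ and $\alpha=\gamma$, then $c\log^2n/n\le\mathcal R_n^*\le C\log^3n/n$;*
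4. *if $r=2$ and $\alpha>\gamma$, then $\mathcal R_n^*\asymp1/n$.*

*The upper bounds are attained by (6) with Definition 2, taking $T=T(n/\log^3n)$ in case 1 and $T=T(n/\log^2n)$ otherwise.*

The second theorem shows what is lost with equal lengths.

**Theorem 2.** *In the same model, let $0<r\le2$ and let $\mathbf m$ consist of $k\ge1$ runs of length $m$.*

1. *If $m=1$, then $\mathcal R^*(\mathbf m)\ge c$ for every $k$.*
2. *Uniformly in $k\ge1$ and $m\ge2$,*
$$
\mathcal R^*(\mathbf m)\asymp\frac1k+\psi\big(m\sqrt k\big)^2.
$$

*For $r=2$, the smallest of these risks under the constraint $km\le n$ is of order $n^{-2\alpha/(2\alpha+\gamma)}$.*

The third theorem shows that the approach does not extend beyond the purity. A *continuous spectral functional* is a function $F(\rho)$ of the unordered nonzero eigenvalues of a finite state that is continuous on each finite-dimensional probability simplex. We call it *identifiable* if $F(\rho)=F(\sigma)$ whenever two finite states $\rho,\sigma$ give the same law of the data under every design.

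**Theorem 3.** *Consider the model (2) with $0<\eta\le1$. A continuous spectral functional is identifiable if and only if it is a function of $\operatorname{Tr}\rho^2$.*

**Remark 1.** Theorem 3 concerns identifiability on all finite states. It does not exclude that particular states can be recovered up to rotation and reflection. In Theorem 1 we do not close the gap in case 3, and we do not treat lengths chosen from the data.

## 6 Examples

**Rates.** Take $r=2$ and $\alpha=1/5$. For $L$ large enough, the class contains the coherent states and the single photon state. The minimax risks have the following orders.

| Efficiency | Runs of length 1 | Best common length | Best design |
|---|---|---|---|
| $\eta=0.8$ | constant | $n^{-32/37}$ | $n^{-1}$ |
| $\eta=0.5$ | constant | $n^{-8/13}$ | $(\log^2n/n)^{8/9}$ |

**Two indistinguishable states.** Write $E_{jl}=|j\rangle\langle l|+|l\rangle\langle j|$, and let $\Pi$ be the projector on the levels $0,\dots,4$. By Lemma 3 below, the states
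$$
\rho=\tfrac15\Pi+\tfrac1{10}\big(E_{13}-\sqrt3E_{02}\big),\qquad\sigma=\tfrac15\Pi+\tfrac15E_{04}
$$
give the same law under every design. Their spectra are
$$
\tfrac1{10}\big(2+\sqrt3,\,3,\,2,\,1,\,2-\sqrt3\big)\quad\text{and}\quad\tfrac1{10}(4,2,2,2,0).
$$

**Entropies.** The spectra $(\frac12,\frac12)$ and $(\frac23,\frac16,\frac16)$ have the same purity. Their power sums of order $q$ differ by $6^{-q}(4^q-2\cdot3^q+2)$. By Descartes' rule for exponential sums, the only real zeros of this expression are simple zeros at $q=1$ and $q=2$.

By Theorem 3, the von Neumann entropy, the Rényi entropies of positive order other than $2$, and the largest eigenvalue are therefore not identifiable. None of them can be estimated consistently on all finite states, even with an ideal detector and arbitrarily long runs.

## 7 Proof of the upper bounds

**Upper bounds in Theorem 1.** Take $T=T(x)$ with $1<x\le n/\log^2n$. By (7), the squared bias is at most $\psi(x)^2/4$. By (10), the last term of (9) is at most $C\psi(x)^2/\log^2n$.

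Suppose that $r<2$, or that $r=2$ and $\alpha<\gamma$. Then the derivative of $2\gamma t^2-2\alpha t^r$ is at least $ct$ for large $t$. Consequently
$$
\int_0^Tte^{2\gamma t^2-2\alpha t^r}dt\le Ce^{2\gamma T^2-2\alpha T^r}\le Cx\,\psi(x)^2,
$$
and so
$$
E_\rho|\hat d^2-d^2|^2\le\psi(x)^2\Big(\frac14+\frac{Cx\log^2n}n+\frac C{\log^2n}\Big)+\frac Cn.
$$
In both cases $1/n=o(\psi(n)^2)$. The choice $x=n/\log^3n$, together with (11), gives case 1. The choice $x=n/\log^2n$ gives case 2.

Now let $r=2$ and $x=n/\log^2n$. If $\alpha=\gamma$, the integral in (9) is at most $T^2\log^2n\le C\log^3n$, and $\psi(x)^2=L^2\log^2n/n$. If $\alpha>\gamma$, the integral is bounded because $\Lambda(t)\le(1+t^2)^3$, and $\psi(x)^2=o(1/n)$. This gives cases 3 and 4.

**Upper bound in Theorem 2.** Take $T=T(m\sqrt k)$ in (7) and (8). By (10), $e^{4\gamma T^2}/(km^2)=\psi(m\sqrt k)^2/L^2$, which proves the upper bound in part 2.

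The last assertion of the theorem follows from parts 1 and 2. Put $\theta=\alpha/(\alpha+\gamma)$. Since $km^2\le n^2/k$,
$$
k^{-1}+(km^2)^{-\theta}\ge k^{-1}+(k/n^2)^\theta\ge n^{-2\theta/(1+\theta)}.
$$
This order is reached for $k=\lceil n^{2\theta/(1+\theta)}\rceil$ and $m=\lfloor n/k\rfloor$. Finally, $2\theta/(1+\theta)=2\alpha/(2\alpha+\gamma)$.

## 8 Proof of Proposition 1

Fix $t$. For a run with phase $\Phi$, put $c_*=E[e^{itZ}\mid\Phi]$ and $y=|c_*|^2$. By (3) and (5), $y\le e^{-2\gamma t^2}$ and $Ey=u(t)$.

Given $\Phi$, the statistic $U_m$ is a U-statistic with mean $y$. Its kernel is bounded by $1$, and the kernel integrated in one variable is bounded by $\sqrt y$. Hoeffding's variance formula gives
$$
E[(U_m-y)^2\mid\Phi]\le\frac{4y}m+\frac4{m^2}.\tag{12}
$$
We shall also use Minkowski's inequality in the form
$$
\operatorname{Var}(\hat d^2)^{1/2}\le\frac1{2\pi}\int_0^Tte^{2\gamma t^2}\operatorname{Var}(\hat u(t))^{1/2}dt.\tag{13}
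$$

### 8.1 Proof of (7)

Both versions of $\hat u(t)$ are unbiased. In Definition 2 this is because the expectations telescope to $ES_\ell=u(t)$. The bias of (6) is therefore
$$
\frac L2e^{-2\alpha T^r}-\frac1{2\pi}\int_T^\infty tf(t)\,dt.
$$
By (4), the subtracted term lies in $[0,Le^{-2\alpha T^r}]$.

### 8.2 Proof of (8)

We have $4y/m\le2y^2+2/m^2$ and $Ey^2\le f(t)e^{-4\gamma t^2}$. By (12),
$$
\operatorname{Var}(\hat u(t))\le\frac1kEU_m^2\le\frac1k\Big(3f(t)e^{-4\gamma t^2}+\frac6{m^2}\Big).
$$
Insert this in (13). The Cauchy–Schwarz inequality and (4) give $\int_0^\infty t\sqrt{f(t)}\,dt\le C$, and (8) follows.

### 8.3 Proof of (9)

Let $0\le j\le\ell$, $m=2^j$ and $\nu=32\ell/m$. We claim that
$$
E[(S_j-y)^2\mid\Phi]\le y^2\,\mathbb I(y\le4\nu)+\frac{5y}m+16\cdot4^{-\ell}.\tag{14}
$$
For $j=0$ this holds because $y\le1\le4\nu$. For $j=\ell$ it follows from (12).

For the other values of $j$, let $B=\{|\hat c_m-c_*|>\sqrt\nu/2\}$. Hoeffding's inequality for the real and imaginary parts gives
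$$
P(B\mid\Phi)\le4e^{-m\nu/16}\le4\cdot4^{-\ell}.
$$

- If $y\le\nu/4$, then $S_j=0$ outside $B$. Hence $(S_j-y)^2\le y^2+4\,\mathbb I_B$.
- If $y>\nu/4$, then $y>8/m$, so the right side of (12) is at most $5y/m$. Moreover $(S_j-y)^2\le(U_m-y)^2+y^2\,\mathbb I(|\hat c_m|^2\le\nu)$. When $y>4\nu$, the event in the last indicator is contained in $B$.

This proves (14).

Put $D_j=E(S_j-y)^2$. Multiply (14) by $2^j$ and sum over $j$. The indicator restricts the first sum to $2^j\le128\ell/y$, so this geometric sum is at most $256\ell y$. Taking expectations,
$$
\sum_{j=0}^\ell2^jD_j\le C\big(\ell\,u(t)+2^{-\ell}\big).
$$
The runs are independent, and $k_j\ge n/(8\omega_\ell2^j)$ for $j\le\ell$. Hence
$$
\operatorname{Var}(\hat u(t))\le\sum_{j=1}^\ell\frac{2(D_j+D_{j-1})}{k_j}\le\frac{C\omega_\ell}n\big(\ell\,u(t)+2^{-\ell}\big).
$$

We have $\ell\omega_\ell\le\min(\ell^3,J^2)\le C\Lambda(t)$. If $\ell<J$, then $2^{-\ell}\le e^{-6\gamma t^2}$. If $\ell=J$, then $2^{-\ell}\le16J/n$ by the maximality of $J$. Therefore
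$$
e^{2\gamma t^2}\operatorname{Var}(\hat u(t))^{1/2}\le C\left(e^{\gamma t^2}\sqrt{\frac{\Lambda(t)f(t)}n}+\frac{(1+t^2)e^{-\gamma t^2}}{\sqrt n}+\frac{\log n}n\,e^{2\gamma t^2}\right).
$$
Insert this in (13). For the first term, the Cauchy–Schwarz inequality and (4) give
$$
\Big(\int_0^Tte^{\gamma t^2}\sqrt{\Lambda f}\,dt\Big)^2\le2\pi L\int_0^Tt\Lambda(t)e^{2\gamma t^2-2\alpha t^r}dt.
$$
The other two terms are integrated directly. This proves (9). ∎

## 9 Proofs of lower bounds

Suppose that two states of the class have values of $d^2$ at distance $\Delta$, and give laws $P_0,P_1$ of the data. At each sample point, the two squared errors of any estimator add up to at least $\Delta^2/2$. Integrating against $\min(dP_0,dP_1)$ gives Le Cam's bound
$$
\mathcal R^*(\mathbf m)\ge\frac{\Delta^2}4\big(1-\mathrm{TV}(P_0,P_1)\big).\tag{15}
$$
If the laws of the individual runs have $\chi^2$ divergences $\chi_i^2$, then
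$$
\mathrm{TV}(P_0,P_1)\le\tfrac12\Big(\exp\Big(\sum_i\chi_i^2\Big)-1\Big)^{1/2}.\tag{16}
$$
This is less than $2/3$ when $\sum_i\chi_i^2\le1$.

### 9.1 The density matrix $\tau_T$ and its perturbations

Let $H=(Q^2+P^2+1)/2$, so that $H|j\rangle=(j+1)|j\rangle$.

**Lemma 1.** *For $T\ge1$ there is a state $\tau_T$ with $\widetilde W_{\tau_T}(w)=\exp(-T^2\|w\|^2-T\|w\|)$. Under this state, the density $p_T$ of $Z$ does not depend on the phase. Moreover*
$$
\tau_T\ge cT^{-2}H^{-2},\qquad p_T(z)\ge\frac{cT}{T^2+z^2},
$$
*and $\|W_{\tau_T}\|_{\mathcal A}\le C/T$ if $T^2\ge2\alpha$.*

*Proof.* The thermal state with mean photon number $N$ has transform $e^{-(2N+1)\|w\|^2/4}$. Its matrix is diagonal, with entries $N^j/(N+1)^{j+1}$. For $t\ge0$ we have $e^{-t}=\int_0^\infty e^{-st^2}\mu(s)\,ds$, where $\mu(s)=(4\pi)^{-1/2}s^{-3/2}e^{-1/(4s)}$ is a probability density. So $\tau_T$ is the mixture under $\mu$ of the thermal states with $N=2T^2(1+s)-1/2$.

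The interval $[j+1,2j+2]$ has $\mu$-mass at least $c(j+1)^{-1/2}$. On this interval $N\ge j+1$ and $N+1\le7T^2(j+1)$. Hence the $j$-th diagonal entry of $\tau_T$ is at least $cT^{-2}(j+1)^{-3/2}$, which gives the first inequality.

By (3), $Z/T$ is the sum of a standard Cauchy variable and an independent centered Gaussian variable of variance at most $2+2\gamma$. The second inequality then follows from $1+(z-z')^2\le2(1+z^2)(1+z'^2)$.

Finally, $t^r\le1+t^2$ gives $\|W_{\tau_T}\|_{\mathcal A}^2\le C\int_0^\infty te^{-T^2t^2}dt$ when $T^2\ge2\alpha$. ∎

Fix $T_0\ge\max(1,\sqrt{2\alpha})$ such that $\|W_{\tau_T}\|_{\mathcal A}\le\sqrt L/2$ for all $T\ge T_0$. Fix also a smooth function $g\ge0$, supported in $(0,1)$, with $\int g^2=1$. For $A>0$ and a smooth $\pi$-periodic real function $b$ with $|b|\le1$, define
$$
v(te_\phi)=\sqrt{2\pi A}\;g\big(T(t-T)\big)\,b(\phi),\qquad t\ge0.
$$

**Lemma 2.** *There are constants $c_0,C_0>0$ with the following property. If $T\ge T_0$ and*
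$$
\sqrt A\,T^{11}\|b\|_{C^4}\le c_0,\tag{17}
$$
*then there is a state $\rho$ with $\widetilde W_\rho=\widetilde W_{\tau_T}+v$. For some $\kappa_T\in[1,1+T^{-2}]$ and $\kappa_T'\ge0$, which do not depend on $A$ or $b$, the following hold.*

*(a) $\|W_\rho\|_{\mathcal A}\le\|W_{\tau_T}\|_{\mathcal A}+(\kappa_TA\langle b^2\rangle)^{1/2}e^{\alpha(T+1/T)^r}$. In particular, $W_\rho$ is in the class if $A\langle b^2\rangle\le\varepsilon_0Le^{-2\alpha T^r}$, where $\varepsilon_0=e^{-6\alpha}/8$.*

*(b) $d^2(\rho)-d^2(\tau_T)=\kappa_TA\langle b^2\rangle+\kappa_T'\sqrt A\,\langle b\rangle$.*

*(c) Given $\Phi=\phi$, the density of $Z$ is $p_T+b(\phi)q$, where $q$ depends only on $A$ and $T$, and*
$$
\zeta:=\int q^2/p_T\le C_0Ae^{-2\gamma T^2}.
$$

*(d) For a run of length $m$, the $\chi^2$ divergence of the law under $\rho$ from the law under $\tau_T$ equals*
$$
\sum_{j=1}^m\binom mj\zeta^j\langle b^j\rangle^2.
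$$

*Proof.* We use standard properties of the Weyl transform; see Folland (1989) [8]. The function $v$ is smooth, compactly supported, real and even. So
$$
V=\frac1{2\pi}\int v(w)e^{-i(w_1Q+w_2P)}dw
$$
is a self-adjoint trace class operator. Its transform is $v$, its trace is $v(0)=0$, and its Hilbert–Schmidt norm is $\|v\|_2/\sqrt{2\pi}$.

Multiplying $V$ on either side by $Q$ or $P$ acts on $v$ as one of the operators $-i\partial_1\pm w_2/2$ or $-i\partial_2\pm w_1/2$. Since $v$ is supported in $1\le\|w\|\le2T$,
$$
\|HVH\|\le\|HVH\|_{\mathrm{HS}}\le CT^5\|v\|_{C^4}\le C\sqrt A\,T^9\|b\|_{C^4}.
$$
Now $V\ge-\|HVH\|\,H^{-2}$. Lemma 1 and (17) show that $\rho=\tau_T+V$ is positive if $c_0$ is small enough.

In polar coordinates, $(2\pi)^{-2}\int v^2=\kappa_TA\langle b^2\rangle$ with $\kappa_T=\int_0^1(1+s/T^2)g(s)^2ds$. The triangle inequality and the bound $(T+1/T)^r\le T^r+3$ give (a). Expanding the square gives (b), and $\kappa'_T\ge0$ because $\widetilde W_{\tau_T}$ and $g$ are nonnegative.

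By (3), the conditional density has the form stated in (c), where $q$ has Fourier transform
$$
\tilde q(t)=\sqrt{2\pi A}\,g\big(T(|t|-T)\big)e^{-\gamma t^2}.
$$
This function is supported on $T\le|t|\le T+1/T$. There $|\tilde q|+|\tilde q'|/T\le C\sqrt Ae^{-\gamma T^2}$. By Lemma 1 and the Plancherel formula,
$$
\zeta\le C\big(T\|\tilde q\|_2^2+T^{-1}\|\tilde q'\|_2^2\big)\le C_0Ae^{-2\gamma T^2}.
$$

The likelihood ratio of a run is $\big\langle\prod_{l\le m}\big(1+b\,q(z_l)/p_T(z_l)\big)\big\rangle$. Since $\int q=0$, its second moment under $\tau_T$ is the average of $(1+\zeta b(\phi)b(\phi'))^m$ over two independent phases. The binomial formula gives (d). ∎

By (10), when $T=T(x)$ the bound in (c) reads
$$
\zeta\le\frac{C_0L}x\cdot\frac A{\psi(x)}.\tag{18}
$$

### 9.2 Proof of the lower bounds in Theorems 1 and 2

**Step 1: the constant $1/4$.** Let $r<2$ and $0<\varepsilon<1$. Take
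$$
b=1,\qquad x=n\log n,\qquad T=T(x),\qquad A=(1-\varepsilon)\psi(x).
$$
Condition (17) holds for large $n$, since $A\le Le^{-2\alpha T^r}$. As $(T+1/T)^r=T^r+o(1)$, Lemmas 1 and 2(a) give $\|W_\rho\|_{\mathcal A}\le\sqrt{(1-\varepsilon)L}+o(1)$. So $W_\rho$ is in the class for large $n$.

Under both $\rho$ and $\tau_T$ the observations are i.i.d., whatever the design. By (18), $n\zeta\to0$, so the total variation tends to $0$. By (b), $\Delta\ge A$. Now (15) and (11) give
$$
\liminf_{n\to\infty}\mathcal R_n^*/\psi(n)^2\ge(1-\varepsilon)^2/4.
$$
Letting $\varepsilon\to0$ proves case 1 of Theorem 1.

**Step 2: every design with $k$ runs has risk at least $c/k$.** For $0\le\varepsilon\le1/2$, put
$$
G_\varepsilon(\vartheta)=\vartheta+\frac\varepsilon4\sin4\vartheta,\qquad b_\varepsilon(\phi)=\cos\big(2G_\varepsilon^{-1}(\phi)\big).
$$
The functions $b_\varepsilon$ are $\pi$-periodic and uniformly bounded in $C^4$. Fix $T=T_0$, and fix $A>0$ so small that Lemma 2 gives a state $\rho_\varepsilon$ of the class for each $\varepsilon$.

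The variables $\Theta_i=G_\varepsilon^{-1}(\Phi_i)$ have density $(1+\varepsilon\cos4\vartheta)/\pi$ on $[0,\pi]$. Hence $\langle b_\varepsilon\rangle=0$ and $\langle b_\varepsilon^2\rangle=1/2+\varepsilon/4$. By (b), the states $\rho_\varepsilon$ and $\rho_0$ satisfy $\Delta\ge A\varepsilon/4$.

Given $\Theta_i$, the $i$-th run is an i.i.d. sample from $p_T+q\cos2\Theta_i$, and this conditional law does not depend on $\varepsilon$. The divergence between the laws of a run under $\rho_\varepsilon$ and $\rho_0$ is thus at most that between the laws of $\Theta_i$, which is $\varepsilon^2/2$. Taking $\varepsilon=1/(2\sqrt k)$ in (15) and (16) proves the claim. Since $k\le n$, it also proves case 4 of Theorem 1.

**Step 3: equal runs.** Take $b(\phi)=\cos2\phi$, so that $\langle b\rangle=0$ and $\langle b^2\rangle=1/2$. We compare $\rho$ with $\tau_T$; by (b), $\Delta\ge A/2$.

If $m=1$, keep the constants $T$ and $A$ of Step 2. By (d), the two laws coincide. This proves part 1 of Theorem 2.

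If $m\ge2$, take $x=m\sqrt k$, $T=T(x)$ and $A=\varepsilon\psi(x)$, with $\varepsilon=\min\{\varepsilon_0,1/(C_0L)\}$. For $x$ larger than some constant $x_0$, Lemma 2 gives a state of the class. By (18), $m\zeta\le k^{-1/2}$. The term $j=1$ in (d) vanishes, so each run has divergence at most
$$
e^{m\zeta}-1-m\zeta\le(m\zeta)^2\le1/k.
$$
Therefore $\mathcal R^*(\mathbf m)\ge c\,\psi(x)^2$. For $x\le x_0$ the same bound follows from Step 2, because then $\psi(x)^2\le L^2x_0^2/k$. Together with Step 2, this proves the lower bound in part 2.

**Step 4: the two logarithms.** Let $r=2$, $\theta=\alpha/(\alpha+\gamma)$ and $\beta=\theta/20$. Consider any design with $\sum m_i\le n$. Order it so that $m_1\ge m_2\ge\cdots$, and put $m_i=0$ for $i>k$. All the estimates below are uniform in the design.

For large $n$ there is an integer $K$ such that
$$
n^\beta\le K\le n^{2\beta},\qquad m_K\le\frac{2n}{\beta K\log n}.\tag{19}
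$$
Indeed, the sum of $1/K$ over this range is equivalent to $\beta\log n$. If no such $K$ existed, the design would exceed its budget.

We now place the perturbation on a set of phases that the $K$ longest runs are likely to miss. Fix a nonzero smooth function $b_*$, supported in $(0,1)$, with $0\le b_*\le1$. Let $b(\phi)=b_*(K\phi)$ on $[0,\pi]$, extended periodically. Then $0\le\langle b^j\rangle\le1/K$ for all $j\ge1$, and $\langle b^2\rangle\ge c/K$. Take
$$
x=\frac n{\log^2n},\qquad T=T(x),\qquad A=\varepsilon K\psi(x),\qquad\varepsilon=\min\Big\{\varepsilon_0,\frac{\beta^2}{4C_0L}\Big\}.
$$
The left side of (17) is at most
$$
CK^{9/2}x^{-\theta/2}T^{11}\le n^{-\theta/20+o(1)}.
$$
Also $A\langle b^2\rangle\le\varepsilon_0\psi(x)$. So for large $n$, Lemma 2 gives a state $\rho$ of the class. Compared with $\tau_T$, it satisfies $\Delta\ge c\,\psi(x)$.

By (18) and (19), we have $\zeta\le C_0L\varepsilon K\log^2n/n$, and for $i>K$,
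$$
m_i\zeta\le\frac{2C_0L\varepsilon}\beta\log n\le\frac\beta2\log n\le\frac12\log K.
$$
Using (d) and the inequality $e^s-1\le se^s$, we obtain
$$
\sum_{i>K}\chi_i^2\le K^{-2}\sum_{i>K}m_i\zeta\,e^{m_i\zeta}\le K^{-3/2}n\zeta\le CK^{-1/2}\log^2n\longrightarrow0.
$$

It remains to treat the first $K$ runs. Each has the same conditional law under $\rho$ and $\tau_T$ unless its phase falls in $(0,1/K)$. This happens with probability $1/(\pi K)$, so these runs contribute at most $1/\pi$ to the total variation.

Altogether $\mathrm{TV}(P_0,P_1)\le1/\pi+o(1)$, and (15) gives
$$
\mathcal R_n^*\ge c\,\psi(n/\log^2n)^2.
$$
This proves cases 2 and 3 of Theorem 1. ∎

### 9.3 Proof of Theorem 3

Functions of the purity are identifiable by (4) and (5). The converse rests on an identity between Hermite functions.

**Lemma 3.** *Let $D$ be a diagonal finite state, and let $x$ be a real number such that*
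$$
\rho=D+x\big(E_{13}-\sqrt3E_{02}\big)\quad\text{and}\quad\sigma=D+2xE_{04}
$$
*are positive. Then $\rho$ and $\sigma$ give the same law of the data, for every design and every $\eta\in(0,1]$.*

*Proof.* Put $y=\sqrt2z$. The ratios $h_j(z)/h_0(z)$ for $j=1,2,3,4$ are
$$
y,\qquad\frac{y^2-1}{\sqrt2},\qquad\frac{y^3-3y}{\sqrt6},\qquad\frac{y^4-6y^2+3}{\sqrt{24}}.
$$
Hence $h_1h_3-\sqrt3\,h_0h_2=2h_0h_4$. By (1),
$$
p_\rho(\cdot/\phi)=p_D+4x\,h_0h_4\cos2\phi,\qquad p_\sigma(\cdot/\phi)=p_D+4x\,h_0h_4\cos4\phi,
$$
where $p_D$ does not depend on $\phi$. The variables $\cos2\Phi$ and $\cos4\Phi$ have the same law, and therefore so do the runs. ∎

Let $F$ be an identifiable continuous spectral functional. For $M\ge7$ and $1/M<p<1$, put
$$
\mathcal C_M=\Big\{\lambda\in\mathbb R^M:\lambda_1>\dots>\lambda_M>0,\ \sum_i\lambda_i=1\Big\},\qquad\Sigma_p=\{\lambda\in\mathcal C_M:\|\lambda\|^2=p\}.
$$
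The set $\Sigma_p$ is a manifold of dimension $M-2$. Let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis of $\mathbb R^M$.

**Step 1: moves that preserve $F$.** Let $I=\{i,j\}$ be a pair of indices and $s$ a small real number. Let $\Gamma_s^I$ add $4s$ to $(\lambda_i-\lambda_j)^2$, keeping the sum $\lambda_i+\lambda_j$, the sign of $\lambda_i-\lambda_j$ and the other coordinates. This is a smooth local flow on $\mathcal C_M$. It adds $2s$ to $\|\lambda\|^2$, and its velocity is
$$
\mathbf v_I=\frac{\mathbf e_i-\mathbf e_j}{\lambda_i-\lambda_j}.
$$
For $s\ge0$, the vector $\Gamma_s^I\lambda$ is the spectrum of the matrix with diagonal $\lambda$ and a symmetric pair of entries $\pm\sqrt s$ in positions $(i,j)$ and $(j,i)$.

Choose distinct indices $i_0,\dots,i_4$, and put $I=\{i_1,i_3\}$, $I'=\{i_0,i_2\}$ and $I''=\{i_0,i_4\}$. For small $s\ge0$, set
$$
\Psi_s=\Gamma_s^{I}\circ\Gamma_{3s}^{I'}\circ\Gamma_{-4s}^{I''}.
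$$
Form a diagonal state $D$ from the coordinates of $\Gamma_{-4s}^{I''}\lambda$, placing those with indices $i_0,\dots,i_4$ on the levels $0,\dots,4$. In Lemma 3 with $x=\sqrt s$, the matrix $\sigma$ then has spectrum $\lambda$, and $\rho$ has spectrum $\Psi_s\lambda$. Both are states, so $F(\Psi_s\lambda)=F(\lambda)$.

For $s<0$, define $\Psi_s=(\Psi_{-s})^{-1}$. The two definitions have the same value and the same first derivatives at $s=0$. Hence $(s,\lambda)\mapsto\Psi_s\lambda$ is $C^1$ near $\{0\}\times\mathcal C_M$. It preserves $F$ and $\|\lambda\|^2$, and its velocity at $s=0$ is
$$
\mathbf v_I+3\mathbf v_{I'}-4\mathbf v_{I''}.\tag{20}
$$

**Step 2: $F$ is locally constant on $\Sigma_p$.** Let $I_1,I_2$ be any two pairs. Since $M\ge7$, we can choose $i_0,i_2,i_4$ outside both. Subtracting the two corresponding vectors (20) gives $\mathbf v_{I_1}-\mathbf v_{I_2}$.

The vectors $\mathbf v_I$ span the hyperplane of vectors with coordinate sum zero, and $\lambda\cdot\mathbf v_I=1$ for every $I$. Their differences therefore span the part of this hyperplane orthogonal to $\lambda$. This is the tangent space of $\Sigma_p$ at $\lambda$.

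We can thus choose $M-2$ moves whose velocities (20) form a basis of the tangent space. By the inverse function theorem, the image of
$$
(s_1,\dots,s_{M-2})\longmapsto\Psi^{(1)}_{s_1}\circ\dots\circ\Psi^{(M-2)}_{s_{M-2}}(\lambda)
$$
contains a neighbourhood of $\lambda$ in $\Sigma_p$. The function $F$ is constant on this image.

**Step 3: $\Sigma_p$ is connected.** Let $\mathbf u=(1/M,\dots,1/M)$. The points of $\mathcal C_M$ are exactly the points $\lambda=\mathbf u+s(\mu-\mathbf u)$ with $0<s<1$ and $\mu\in\mathcal C_{M-1}\times\{0\}$, and this representation is unique. We have
$$
\|\lambda\|^2=\frac1M+s^2\Big(\|\mu\|^2-\frac1M\Big).
$$
So $\Sigma_p$ is homeomorphic to $\Omega=\{\mu\in\mathcal C_{M-1}:\|\mu\|^2>p\}$.

For any nonincreasing probability vector $\mu\ne\mathbf e_1$, the squared norm increases strictly along the segment from $\mu$ to $\mathbf e_1$. Indeed, it is strictly convex there, with initial derivative $2(\mu_1-\|\mu\|^2)\ge0$. This segment joins each point of $\Omega$, within $\Omega$, to the convex subset $\{\mu\in\mathcal C_{M-1}:\mu_1>\sqrt p\}$. Hence $\Omega$ is connected, and $F$ is constant on $\Sigma_p$.

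**Step 4: conclusion.** Let $\lambda,\lambda'$ be two finite spectra, in nonincreasing order, with the same squared norm $p$. If $p=1$, they coincide. Otherwise, append zeros so that both lie in the closure of $\mathcal C_M$, for some $M\ge7$ with $1/M<p$.

Any open ball around $\lambda$ meets $\mathcal C_M$ in a convex set. The closure of this set contains $\lambda$ and, by the monotonicity in Step 3, a point of larger norm. So the squared norm takes on this set all the values of some interval $(p,p+\varepsilon)$. The same is true for $\lambda'$.

There are therefore sequences in $\mathcal C_M$ that converge to $\lambda$ and $\lambda'$ and have equal norms term by term. By Step 3, the values of $F$ along them are equal term by term. Continuity gives $F(\lambda)=F(\lambda')$. ∎
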